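\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[mathscr]{eucal}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Fk}{\mathscr{F}_k}
\newcommand{\X}{\mathscr{X}}
\newcommand{\Bsc}{\mathscr{B}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\p}{\partial}
\newcommand{\tb}{\textbf}
\renewcommand{\b}{\mathbf}
\newcommand{\xim}{\tilde{\b x}_{i,m}}
\newcommand{\et}{{\bm\eta}}
\newcommand{\vd}{v_{\mathrm{disc}}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem*{mainthm}{Theorem}

\title{A Short Proof of the Guarantees for\\ Hard Shape-Constrained Kernel Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hard shape constraint asks a function, or one of its derivatives, to obey an inequality at every point of a set. Aubin-Frankowski and Szab\'o showed that in a reproducing kernel Hilbert space finitely many second-order cone constraints enforce such a requirement, that the resulting solution has a finite expansion, and that it is close to the exact solution. We give a self-contained proof of their theorem in less than a page, with the same constants and for non-uniform coverings. The reproducing property for derivatives, which earlier proofs obtain from a regularity theorem for kernels, follows in a few lines from the mere existence of the derivatives. After that, no set inclusions in feature space and no subdifferentials are needed.
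\end{abstract}

\section{Introduction}
Prior knowledge about a function often takes the form of an inequality valid at every point. Conditional quantile curves do not cross \citep{takeuchi06}, vehicles in a convoy keep their distance \citep{aps20}, and a controlled system has to remain in its safe region \citep{a21}. In a reproducing kernel Hilbert space (RKHS), such knowledge can be (i) imposed on a finite grid \citep{takeuchi06}, (ii) encouraged by a penalty \citep{sangnier16}, or (iii) built into a special model \citep{marteau20}. The first two options guarantee nothing at unseen points, and the third changes the model.

\citet{as20} avoided both drawbacks. For a differential operator $D$ and a compact set $K$, they replaced
\begin{equation*}
0\le b+Df(\b x)\quad\forall\,\b x\in K
\qquad\text{by}\qquad
\eta\|f\|_k\le b+Df(\tilde{\b x}_m)\quad\forall\,m\in\{1,\dots,M\},
\end{equation*}
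a finite family of second-order cone (SOC) constraints. Their main theorem states that this is a tightening, gives a representer theorem for it, and bounds the distance between the two solutions.

We know of two proofs. The original one imports the derivative-reproducing theorem \citep{zhou08,saitoh16}, covers the image of $K$ in the RKHS by balls contained in a halfspace, and derives the bounds from the subdifferential of the constrained objective. The second belongs to the extension to matrix-valued kernels and semidefinite constraints by \citet{as22}. It has its own derivative-reproducing theorem (Lemma~1), adds a more direct tightening based on the modulus of continuity of $Df$ (Theorem~3), and obtains the remaining statements in Theorem~5, Corollary~6 and Propositions~7--8.

This note makes two \tb{contributions}.
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item We remove the derivative-reproducing theorem, the one non-elementary input, from the argument. As soon as the constraints make sense, the identity that is needed holds automatically.
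\item We prove the rest with one Cauchy--Schwarz inequality, one projection, and two test points: a point on a segment and a shifted bias.
\end{enumerate}
Our claim is the economy of the whole proof, not the novelty of its tools. Obtaining continuity from uniform boundedness is a standard device, as is identifying a representer by testing it against the kernel \citep{wahba90}. Our tightening step is the scalar form of the modulus-of-continuity idea of \citet{as22}. The projection goes back to \citet{kimeldorf71} and \citet{scholkopf01}, and also underlies the original proof. The segment argument is textbook material \citep[Lemma~13.5]{shalev14}. The idea of shifting the bias is taken from \citet{as20,as22}.

Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:results} states the theorem. The supplement contains the full proof and a discussion of the hypotheses.

\section{Problem formulation}\label{sec:problem}
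\tb{Notations:} We write $[n]=\{1,\dots,n\}$, $\b e_j$ for the $j$-th basis vector and $\b 1$ for the all-ones vector. Matrices carry the Euclidean operator norm. The kernel $k$ lives on an open set $\X\subseteq\R^d$, and its RKHS $\Fk$ has inner product $\langle\cdot,\cdot\rangle_k$ and norm $\|\cdot\|_k$. Thus $g(\b x)=\langle g,k(\b x,\cdot)\rangle_k$ for $g\in\Fk$. The elements of $\Fk$ have partial derivatives $\p^{\b r}$ up to order $s\ge0$, and $D_1,\dots,D_I$ are real linear combinations of these derivatives. The function $\b y\mapsto D_i\big(k(\cdot,\b y)\big)(\b x)$ is denoted by $\Phi_i(\b x)=D_{i,\b x}k(\b x,\cdot)$.

\medskip
The \tb{unknown} is $\b z=(\b f,\b b)\in Z:=(\Fk)^Q\times\Bsc$, where $\Bsc\subseteq\R^P$ is convex. Given samples $(\b x_n,y_n)_{n\in[N]}$ in $\X\times\R$, its cost is
\begin{equation*}
\Lcal(\b z)=L\Big(\b b,\big(\b x_n,y_n,(f_q(\b x_n))_{q\in[Q]}\big)_{n\in[N]}\Big)+\Omega\big((\|f_q\|_k)_{q\in[Q]}\big),
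\end{equation*}
where $L$ and $\Omega$ are real-valued and $\Omega$ is strictly increasing in each argument. The constraints are specified by compact sets $K_i\subset\X$, matrices $\b W\in\R^{I\times Q}$ and $\b U\in\R^{I\times P}$, and shifts $\b f_0\in(\Fk)^I$ and $\b b_0\in\R^I$. Put
\begin{equation*}
\phi_i(\b f)=\sum_{q\in[Q]}W_{i,q}f_q-f_{0,i}\in\Fk,\qquad \beta_i(\b b)=(\b b_0-\b U\b b)_i\in\R .
\end{equation*}
We omit the arguments of $\phi_i$ and $\beta_i$ when they are clear. The \tb{exact problem} is
\begin{equation}
\bar{\b z}=(\bar{\b f},\bar{\b b})\in\argmin_{\b z\in C}\Lcal(\b z),\qquad
C=\big\{\b z\in Z:\ \beta_i\le D_i\phi_i(\b x)\ \ \forall i\in[I],\ \forall\b x\in K_i\big\}.
\tag{$\mathscr P$}\label{P}
\end{equation}
The set $C$ is convex, since its defining inequalities are affine in $\b z$.

\medskip
\noindent\tb{Remarks:}
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item Differentiability: The existence of the derivatives is needed to write down $C$, and it is part of the setting of \citet[Section~2, first remark]{as20}. We use no other regularity of $k$. Section~\ref{sec:hyp} recalls, with proof, the usual condition on $k$ that ensures it. When $s=0$, $\X$ may be any set.
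\item Minimizers: As in the original theorem, the minimizers named in the statement are taken to exist. We do not need them to be unique. For this reason we have dropped the closedness of $\Bsc$ and the strict convexity of $L$ in $\b b$.
\end{itemize}
The standard \tb{examples} are monotone kernel ridge regression ($Q=I=1$, $D_1\phi_1=f_1'$, $\beta_1=0$) and non-crossing quantile regression ($I=Q-1$, $D_i\phi_i=f_{i+1}-f_i$, $\beta_i=b_i-b_{i+1}$).

\section{Results}\label{sec:results}
We first define the tightened problem and then state the theorem.

For each $i\in[I]$, choose centers $\xim\in K_i$ and numbers $\eta_{i,m}\ge0$, $m\in[M_i]$, such that
\begin{equation}\label{cover}
\text{for every }\b x\in K_i\text{ there is }m\in[M_i]\text{ with }\ \|\Phi_i(\b x)-\Phi_i(\xim)\|_k\le\eta_{i,m}.
\end{equation}
(That $\Phi_i(\b x)\in\Fk$ is shown in the proof.) \citet{as20} take the centers to be a $\delta_i$-net of $K_i$ for a norm $\|\cdot\|_\X$, and use for all $m$ the common value
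\begin{equation*}
\eta_i=\sup\big\{\|\Phi_i(\b x)-\Phi_i(\xim)\|_k:\ m\in[M_i],\ \|\b x-\xim\|_\X\le\delta_i\big\}.
\end{equation*}
This choice satisfies \eqref{cover} by definition. So does their non-uniform variant, in which each ball has its own radius and its own supremum. The \tb{tightened problem} is
\begin{equation}
\b z_\et=(\b f_\et,\b b_\et)\in\argmin_{\b z\in C_\et}\Lcal(\b z),\qquad
C_\et=\big\{\b z\in Z:\ \beta_i+\eta_{i,m}\|\phi_i\|_k\le D_i\phi_i(\xim)\ \ \forall i,m\big\}.
\tag{$\mathscr P_\et$}\label{Peta}
\end{equation}
Replacing every $\eta_{i,m}$ by $0$ gives the plain discretization $C_{\b 0}$. Let $\bar v$, $v_\et$ and $\vd$ be the infima of $\Lcal$ over $C$, $C_\et$ and $C_{\b 0}$, and let $\|\et\|_\infty=\max_{i,m}\eta_{i,m}$.

Given $\mu_{f_q},\mu_{\b b}>0$, the cost is $(\mu_{f_q},\mu_{\b b})$-\tb{strongly convex} w.r.t.\ $(f_q,\b b)$ if, for all $\b z,\b z'\in Z$ and $t\in(0,1)$,
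\begin{equation}\label{sc}
\Lcal\big((1-t)\b z+t\b z'\big)\le(1-t)\Lcal(\b z)+t\Lcal(\b z')-t(1-t)\Delta_q(\b z,\b z'),
\end{equation}
where $\Delta_q(\b z,\b z')=\frac{\mu_{f_q}}{2}\|f_q-f'_q\|_k^2+\frac{\mu_{\b b}}{2}\|\b b-\b b'\|_2^2$.

\begin{mainthm}[\citealp{as20}]
Let $\bar{\b z}$ solve \eqref{P} and let $\b z_\et$ solve \eqref{Peta}.

(i) Tightening: $C_\et\subseteq C\subseteq C_{\b 0}$, and therefore $\vd\le\bar v\le v_\et$.

(ii) Representer theorem: Every $f_{\et,q}$ belongs to
\begin{equation*}
V=\operatorname{span}\big\{f_{0,i},\ \Phi_i(\xim),\ k(\b x_n,\cdot):\ i\in[I],\ m\in[M_i],\ n\in[N]\big\}.
\end{equation*}

(iii) Performance guarantee: If \eqref{sc} holds for each $q\in[Q]$, then
\begin{equation}\label{post}
\|f_{\et,q}-\bar f_q\|_k\le\sqrt{\frac{2(v_\et-\vd)}{\mu_{f_q}}},\qquad
\|\b b_\et-\bar{\b b}\|_2\le\sqrt{\frac{2(v_\et-\vd)}{\mu_{\b b}}}.
\end{equation}
Suppose further that $\Bsc=\R^P$ and that $\b U$ has full row rank. Put $\b U^+=\b U^\top(\b U\b U^\top)^{-1}$ and $c_f=\sqrt I\,\|\b U^+\|\max_{i\in[I]}\|\phi_i(\bar{\b f})\|_k$. If $\Lcal(\bar{\b f},\cdot)$ is $L_b$-Lipschitz on the closed Euclidean ball with center $\bar{\b b}$ and radius $c_f\|\et\|_\infty$, then
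\begin{equation}\label{prior}
\|f_{\et,q}-\bar f_q\|_k\le\sqrt{\frac{2L_bc_f\|\et\|_\infty}{\mu_{f_q}}},\qquad
\|\b b_\et-\bar{\b b}\|_2\le\sqrt{\frac{2L_bc_f\|\et\|_\infty}{\mu_{\b b}}}.
\end{equation}
\end{mainthm}

\noindent\tb{Proof} (idea): A derivative is a limit of difference quotients, so $g\mapsto D_ig(\b x)$ is continuous and equals $\langle g,\Phi_i(\b x)\rangle_k$. Part (i) is then the Cauchy--Schwarz inequality. Part (ii) holds because \eqref{Peta} involves only norms and inner products with elements of $V$. For (iii), we test the optimality of $\bar{\b z}$ along the segment to $\b z_\et$, and the optimality of $\b z_\et$ against $\bar{\b z}$ with a shifted bias. Section~\ref{sec:proof} gives the complete argument.

\medskip
\noindent\tb{Remarks:}

The \tb{right inverse} $\b U^+$ is printed as $(\b U^\top\b U)^{-1}\b U^\top$ in the original statement. The two formulas agree when $I=P$. When $I<P$ the matrix $\b U^\top\b U$ is singular, and they agree once its inverse is read as a pseudoinverse.

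The \tb{simplifications} are the following. Compared with both earlier proofs, step (0) of Section~\ref{sec:proof} replaces the derivative-reproducing theorem, and it involves no mixed derivative of $k$ and no convergence in the RKHS norm. Compared with the original proof, three more things disappear. In (i) we need neither the continuity of $\Phi_i$ nor the conversion of inequalities into set inclusions and back. In (ii) one identity, $\phi_i(\Pi\b f)=\Pi\phi_i(\b f)$, replaces the expansion of both sides of each constraint along $V\oplus V^\perp$. In (iii) we use only the definition \eqref{sc}, with no indicator function, subgradient or first-order optimality condition.

The \tb{generality} of the statement is at least that of the original. The sets $K_i$ enter only through \eqref{cover} and $\xim\in K_i$. Parts (i) and (ii) use no convexity, and parts (i) and (iii) do not use the form $L+\Omega$ of the cost.

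\section{Broader impact}
This note changes no algorithm and reports no experiment. Hard shape constraints are used when a violation is unacceptable, so it helps if their guarantees can be verified quickly and from first principles.

\clearpage
\appendix
\begin{center}{\Large\tb{Supplement}}\end{center}

Section~\ref{sec:proof} is the entire proof of the theorem. Section~\ref{sec:hyp} comments on the hypotheses and is not used in the proof.

\section{Proof}\label{sec:proof}
Beyond basic Hilbert space facts, we use only the Banach--Steinhaus theorem: a pointwise convergent sequence of continuous linear functionals on a Banach space is bounded in norm, so its limit is continuous \citep[Corollary~2.3]{brezis11}.

\medskip
\noindent(0) \tb{Reproducing property}: The functional $g\mapsto g(\b x)$ is continuous on $\Fk$ for every $\b x\in\X$. If $|\b r|<s$ and $g\mapsto\p^{\b r}g(\b x)$ is continuous for every $\b x$, then by Banach--Steinhaus so is
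\begin{equation*}
g\mapsto\p^{\b e_j}\p^{\b r}g(\b x)=\lim_{n\to\infty}n\big[\p^{\b r}g(\b x+\b e_j/n)-\p^{\b r}g(\b x)\big].
\end{equation*}
By induction $g\mapsto D_ig(\b x)$ is continuous, so it equals $\langle g,h\rangle_k$ for some $h\in\Fk$. Taking $g=k(\cdot,\b y)$ gives $h(\b y)=\Phi_i(\b x)(\b y)$. Hence $\Phi_i(\b x)\in\Fk$ and
\begin{equation}\label{rep}
D_ig(\b x)=\langle g,\Phi_i(\b x)\rangle_k\qquad(g\in\Fk,\ \b x\in\X).
\end{equation}

\noindent(i) \tb{Tightening}: Let $\b z\in C_\et$ and $\b x\in K_i$, and take $m$ from \eqref{cover}. By \eqref{rep} and Cauchy--Schwarz,
\begin{equation*}
D_i\phi_i(\b x)\ \ge\ D_i\phi_i(\xim)-\eta_{i,m}\|\phi_i\|_k\ \ge\ \beta_i .
\end{equation*}
Thus $C_\et\subseteq C$. Also $C\subseteq C_{\b 0}$, because $\xim\in K_i$.

\medskip
\noindent(ii) \tb{Representer theorem}: Apply the orthogonal projection $\Pi$ onto $V$ to each component of $\b f_\et$. Since $\Pi f_{0,i}=f_{0,i}$, we have $\phi_i(\Pi\b f_\et)=\Pi\phi_i(\b f_\et)$. The numbers $f_{\et,q}(\b x_n)$ and $D_i\phi_i(\xim)$ are inner products with elements of $V$, so they do not change, and the norms $\|f_{\et,q}\|_k$ and $\|\phi_i\|_k$ do not increase. Hence $(\Pi\b f_\et,\b b_\et)$ lies in $C_\et$ and has the same loss $L$ as $\b z_\et$. If some $f_{\et,q}$ were outside $V$, its norm would strictly decrease, and so would $\Omega$. This contradicts the optimality of $\b z_\et$.

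\medskip
\noindent(iii) \tb{Performance guarantee}: By (i), the segment from $\bar{\b z}$ to $\b z_\et$ lies in the convex set $C$, on which $\Lcal\ge\bar v$. So \eqref{sc} gives $\bar v\le(1-t)\bar v+tv_\et-t(1-t)\Delta_q(\bar{\b z},\b z_\et)$ for $t\in(0,1)$. Subtract $\bar v$, divide by $t$ and let $t\to0$:
\begin{equation}\label{gap}
\frac{\mu_{f_q}}{2}\|f_{\et,q}-\bar f_q\|_k^2+\frac{\mu_{\b b}}{2}\|\b b_\et-\bar{\b b}\|_2^2\ \le\ v_\et-\bar v .
\end{equation}
Since $\bar v\ge\vd$, this proves \eqref{post}.

For \eqref{prior}, let $\tau=\|\et\|_\infty\max_i\|\phi_i(\bar{\b f})\|_k$ and $\b u=\tau\,\b U^+\b 1$, so that $\b U\b u=\tau\b 1$ and $\|\b u\|_2\le c_f\|\et\|_\infty$. Adding $\b u$ to $\bar{\b b}$ lowers each $\beta_i$ by $\tau\ge\eta_{i,m}\|\phi_i(\bar{\b f})\|_k$. As $\bar{\b z}\in C_{\b 0}$ and $\Bsc=\R^P$, it follows that $(\bar{\b f},\bar{\b b}+\b u)\in C_\et$. Therefore
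\begin{equation*}
v_\et-\bar v\ \le\ \Lcal(\bar{\b f},\bar{\b b}+\b u)-\Lcal(\bar{\b f},\bar{\b b})\ \le\ L_bc_f\|\et\|_\infty ,
\end{equation*}
and \eqref{gap} gives \eqref{prior}. \qed

\section{Examples on the hypotheses}\label{sec:hyp}
Two hypotheses of \citet{as20} can be read in more than one way. We show here that the readings adopted above lose nothing.

\begin{itemize}[leftmargin=*]
\item \tb{Kernels for which the problem is defined}: The original paper writes $k\in\mathcal C^s(\X\times\X)$. This has to mean $s$ derivatives in each variable, as in the class $\mathcal C^{s,s}$ of \citet{as22}. Total order $s$ is not enough. Indeed, $k(x,y)=\exp(-|x-y|^{3/2})$ is $\mathcal C^1$ on $\R^2$, yet $n^2\|k(1/n,\cdot)-k(0,\cdot)\|_k^2\sim2\sqrt n$. By Banach--Steinhaus some $g\in\Fk$ then has no derivative at $0$, so a constraint on $g'(0)$ cannot be written.

If instead all partial derivatives of $k$ of order at most $s$ in each variable exist and are continuous, then $\Fk\subseteq\mathcal C^s(\X)$, and our setting applies. Here is the standard argument \citep[Lemma~4.34 and Corollary~4.36]{steinwart08}. Let $\Psi:\X\to\Fk$ be such that its Gram function $G(\b x,\b y)=\langle\Psi(\b x),\Psi(\b y)\rangle_k$ has a continuous derivative $G'=\p_{x_j}\p_{y_j}G$. Put $\Psi_t(\b x)=[\Psi(\b x+t\b e_j)-\Psi(\b x)]/t$. Two applications of the mean value theorem give
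\begin{equation*}
\langle\Psi_t(\b x),\Psi_{t'}(\b y)\rangle_k\to G'(\b x,\b y)\qquad(t,t'\to0).
\end{equation*}
Expanding the square shows that $\|\Psi_t(\b x)-\Psi_{t'}(\b x)\|_k^2\to0$. So $\p^{\b e_j}\Psi$ exists, and it is continuous because its Gram function is $G'$. Iterating from $\Psi(\b x)=k(\b x,\cdot)$, we find that this map is $\mathcal C^s$. Hence so is every $g=\langle g,\Psi(\cdot)\rangle_k$ in $\Fk$.

\item \tb{Strong convexity}: The original proof uses joint strong convexity, with the terms $\frac{\mu_{f_q}}2\|f_q-f_q'\|_k^2$ summed over $q$. This implies \eqref{sc} for each $q$. Strong convexity in $(f_q,\b b)$ with the other functions held fixed would not suffice.

To see this, take $k(x,y)=xy$ on $\R$, so that $f_q(x)=a_qx$ and $\|f_q\|_k=|a_q|$. Let $Q=2$, $N=1$, $x_1=1$, $\Bsc=\{0\}$ and
\begin{equation*}
\Lcal=(a_1+a_2)^2+b^2+\tfrac1{10}(a_1^2+a_2^2).
\end{equation*}
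This cost is $(2,2)$-strongly convex in each $(f_q,b)$ separately. Impose $f_1\ge1$ on $K_1=\{1\}$ and take $\delta_1=\eta_1=\frac12$. The exact and discretized constraints are $a_1\ge1$, and the tightened one is $a_1\ge2$. Minimizing over $a_2$ leaves $\frac{21}{110}a_1^2$. Thus $\|f_{\et,1}-\bar f_1\|_k=1$, whereas \eqref{post} would bound this distance by $\sqrt{63/110}<1$.
\end{itemize}

\end{document}
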